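# Stable Pathwise Derivatives for the On-Line Optimization of Elliptic Diffusions: The Critical Dimension Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic approximation (SA) can follow the gradient of the stationary cost of a diffusion from a single run, using a pathwise derivative that is never reset, provided that this derivative is stable. The derivative depends on how the processes for different parameter values are put on one probability space. We determine the dimensions in which some nonanticipative choice is always stable. The systems are smooth and uniformly elliptic, with bounded diffusion coefficient and bounded coefficient derivatives. The parameter enters the drift, which points inward at a linear rate far from the origin.

To first order, one can only rotate the noise, change the clock, and add orthogonal noise. In the plane this always suffices. With no contraction assumption, there is an exact derivative process with bounded $p$th moments for some $p>1$, and the associated SA, with capped steps, follows the projected gradient ODE. The result is sharp in three ways, already for gradient systems with additive noise. In every dimension $d\ge3$, a uniformly small change of the potential in any ball can make the mean norm of every integrable derivative process grow exponentially, for all parameter directions outside a finite-dimensional space. The same happens in the plane if the clock may not be changed. Finally, no single exponent $p>1$ serves for all planar systems.

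**Key words.** stochastic approximation, stationary cost problems, infinitesimal perturbation analysis, pathwise derivatives, uniform integrability, harmonic coordinates

**AMS subject classifications.** 62L20, 60H10, 60J60, 93E20

## 1. Introduction

The subject of the paper is the stability of the derivative estimators used to optimize a diffusion over an infinite horizon. Let
$$dx=b(x,\theta)\,dt+\sigma(x)\,dw,\qquad x\in R^d,\tag{1.1}$$
have the invariant measure $\mu_\theta$, and let the cost be $C(\theta)=\int c(\theta,x)\,\mu_\theta(dx)$. Write $D_y$ for the $x$-derivative in the direction $y$. If the same $w$ is used for every $\theta$, the derivative of the path satisfies
$$dy=(b_xy+b_\theta)\,dt+(D_y\sigma)\,dw.\tag{1.2}$$
Kushner and Vázquez-Abad [15, §§6, 9] studied the SA that uses (1.2) with bounded update intervals and no resetting. They showed that its limit ODE is $\dot\theta=-\nabla C(\theta)$, under conditions that include tightness of $y$ and uniform integrability of the estimates. They identified these conditions as the main obstacle in applications, one left unresolved in [5].

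Later work gives sufficient conditions. Wang and Sirignano [21] prove convergence of such an algorithm under a global contraction condition. Moment bounds under weaker conditions are in [2, 17]. Likelihood ratio, coupling, and mixed estimators [10, 18, 19] avoid the question by giving up the purely pathwise form.

But (1.2) is only one of many pathwise derivatives of the same family of laws. For discrete event systems, it is well known that a better construction of the sample paths can repair an estimator [9]. So the basic question is whether an ergodic diffusion has *any* nonanticipative construction with a stable derivative. For the class defined in §2, we show that one always exists in the plane, and that there need not be one in any higher dimension.

Section 2 shows that all the candidates have the form
$$dy=(b_xy+b_\theta+\eta b)\,dt+\big[D_y\sigma+\sigma(\Omega+\tfrac12\eta I)\big]\,dw+dN.\tag{1.3}$$
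Here $\Omega$ is skew-symmetric and rotates the noise, the scalar $\eta$ changes the clock, and $N$ is a local martingale orthogonal to $w$. In §3 we choose $\Omega$ and $\eta$ by feedback, for an arbitrary planar system, so that $E|y(t)|^p$ is bounded for some $p>1$. In §4 the gradient ODE is obtained for the resulting SA, with no stability hypothesis on the derivative.

The converse results are in §5. For $d\ge3$, a small ripple in the potential of the Ornstein–Uhlenbeck process already defeats every integrable choice of $(\Omega,\eta,N)$. In the plane the clock change is necessary, and finite variance cannot be guaranteed. Thus the use in [15] of uniform integrability, rather than a fixed higher moment, is essential to a result covering all planar systems.

The threshold has a simple source. In coordinates that remove the drift, $E|y|$ grows because of noise transverse to $y$. The part of that noise which $\Omega$ and $\eta$ cannot cancel is a traceless symmetric matrix on a space of dimension $d-1$. Such a matrix must vanish only if $d\le2$.

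Several ingredients are borrowed. Adapted rotations of the noise are standard in stochastic differential geometry [6, 7], and Wu [22] uses them to get sufficient conditions for Wasserstein contraction. The clock change, and the term it adds to the estimator, occur in shadowing methods for deterministic flows [20]. Removal of the drift by a change of coordinates is due to Zvonkin [23]. The nondegeneracy of planar harmonic coordinates is proved by Kneser's argument [13], extended to elliptic equations in [1, 3]. Section 5 uses adjoint processes [4] and perturbed test functions [14]. Its construction was suggested by Lohkamp's theorem [16] that negative Ricci curvature is unobstructed in dimensions $d\ge3$.

Two limitations should be noted. The feedback in §3 uses the solution of a Dirichlet problem, and we make no claim of computational efficiency. The negative results concern exact nonanticipative pathwise derivatives, and not finite-difference, likelihood ratio, or biased estimators.

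## 2. Derivative processes

**Assumptions and notation.** The parameter lies in a compact convex set $\Theta\subset R^r$. A subscript $\theta$ on $b$, $c$, $C$, or $u$ denotes the derivative with respect to one fixed component. The matrix $\sigma$ is square and $a=\sigma\sigma^\top$. For $\theta$ in a neighborhood of $\Theta$, assume that
$$b,\sigma,c\text{ are smooth, and }\sigma,\ c,\text{ and all derivatives of }b,\sigma,c\text{ of order}\ge1\text{ are bounded},\tag{2.1}$$
$$a(x)\ge a_0I,\qquad a_0>0,\tag{2.2}$$
$$x\cdot b(x,\theta)\le K_0-k_0|x|^2,\qquad k_0>0.\tag{2.3}$$
Write $A:B=\operatorname{tr}A^\top B$ and $|A|^2=A:A$. The generator is $L=L_\theta=\frac12a:\nabla^2+b\cdot\nabla$. The initial state is deterministic, and $K$ denotes a constant whose value can change.

**Some standard facts.** For $W_m=(1+|x|^2)^m$, condition (2.3) gives
$$\limsup_{|x|\to\infty}LW_m/W_m\le-2mk_0.\tag{2.4}$$
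Hence all moments of $\sup_{t\le s\le t+1}|x(s)|$ are bounded in $t$, even if $\theta$ varies nonanticipatively. By (2.2), (2.4), and Harris' theorem [11], the fixed-$\theta$ transition laws converge exponentially to $\mu_\theta$ in each $W_m$-weighted variation norm, uniformly in $\theta$.

Suppose that $g(\theta,x)$ and all its derivatives grow at most polynomially in $x$. Then $\mu_\theta(g)$ is smooth in $\theta$, and
$$Lu=\mu_\theta(g)-g\tag{2.5}$$
has a solution with the same growth property. Indeed, take $u=\int_0^\infty[E_xg(\theta,x(t))-\mu_\theta(g)]\,dt$, less its value at $x=0$. The $x$-derivatives are bounded by Schauder estimates [8] on balls of radius $1/(1+|x|)$. Difference quotients in $\theta$ solve equations of the same type, which gives the $\theta$-derivatives by induction.

**The definition.** Fix $\theta$ and put $f=b_\theta$. Let $w$ be a Wiener process for an arbitrary filtration satisfying the usual conditions. Let $y$ be continuous and adapted, and let $\eta$ be progressively measurable with locally integrable paths. We call $(y,\eta)$ a *derivative process* in the direction $f$ if, for each smooth $g$ with compact support,
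$$\nabla g(x(t))\cdot y(t)-\int_0^t\big[\nabla(Lg)\cdot y+\nabla g\cdot f+\eta Lg\big]\,ds\tag{2.6}$$
is a local martingale. By localization, this then holds for all smooth $g$. The process is *$L^p$-integrable* if $E\sup_{s\le t}|y(s)|^p<\infty$ for each finite $t$, and *integrable* if this holds for $p=1$.

The definition includes every construction that is differentiable in the mean. Suppose that $x^\Delta$ is adapted to the same filtration and is a version of the system at $\theta+\Delta$, run at the random speed $\rho^\Delta$. That is,
$$g(x^\Delta(t))-\int_0^t\rho^\Delta L_{\theta+\Delta}g(x^\Delta)\,ds$$
is a martingale. Suppose that $(x^\Delta-x)/\Delta$ converges in $L^1(P)$, locally uniformly in $t$, to a continuous process $y$. Suppose also that $(\rho^\Delta-1)/\Delta\to\eta$ in $L^1(P\times dt)$ on bounded intervals. Then the difference quotients of these martingales converge in $L^1$ to (2.6).

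**THEOREM 2.1.** *Assume (2.1)–(2.3). The pair $(y,\eta)$ is a derivative process if and only if (1.3) holds for some progressively measurable skew-symmetric $\Omega$ and some continuous local martingale $N$ orthogonal to $w$.*

*Proof.* Use the coordinate functions in (2.6), and decompose the resulting local martingale with respect to $w$. This gives
$$dy=(b_xy+f+\eta b)\,dt+\Sigma\,dw+dN.$$
By Itô's formula, the drift of $\nabla g\cdot y$ is
$$(L\nabla g)\cdot y+\nabla g\cdot(b_xy+f+\eta b)+\nabla^2g:\Sigma\sigma^\top.$$
Also,
$$\nabla(Lg)\cdot y=(L\nabla g)\cdot y+\nabla g\cdot b_xy+\tfrac12D_ya:\nabla^2g.$$
So the drift of (2.6) is $\nabla^2g:(\Sigma\sigma^\top-\frac12D_ya-\frac12\eta a)$. With $\Omega=\sigma^{-1}(\Sigma-D_y\sigma)-\frac12\eta I$, this equals $\nabla^2g:\sigma\Omega\sigma^\top$. It vanishes for all $g$ if $\Omega$ is skew-symmetric, and quadratic $g$ give the converse. $\square$

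**The estimator.** Let $u$ solve (2.5) with $g=c$, and define $A(\theta,x,y)=\nabla u\cdot y+u_\theta$. Differentiation of (2.5) gives $Lu_\theta=C_\theta-c_\theta-f\cdot\nabla u$. Combining this with (2.6) for $g=u$ yields
$$\big[c_\theta+\nabla c\cdot y+\eta(c-C)\big]\,dt=C_\theta\,dt-dA+d(\text{local martingale}).\tag{2.7}$$
Thus the bracketed quantity is the gradient estimator. The identity holds for every choice of $\Omega$ and $\eta$, so they can be chosen for stability alone.

## 3. A stable derivative process in the plane

Let $d=2$, and let $J$ be the rotation by $\pi/2$. The derivative will be carried as a sum $y=y^0+y^1$, where $y^0(0)=y^1(0)=0$ and
$$\begin{aligned}dy^0&=(b_xy^0+f)\,dt+(D_{y^0}\sigma)\,dw+\lambda(\chi_1y^1-\chi_0y^0)\,dt,\\ dy^1&=(b_xy^1+\eta b)\,dt+\big[D_{y^1}\sigma+\sigma(\omega J+\tfrac12\eta I)\big]\,dw-\lambda(\chi_1y^1-\chi_0y^0)\,dt.\end{aligned}\tag{3.1}$$
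The $\chi_i(x)$ are smooth cutoffs and $\lambda$ is a constant. The scalars $\omega$ and $\eta$ are continuous functions of $(\theta,x,y^1)$, uniformly Lipschitz and positively homogeneous of degree one in $y^1$. The exchange terms cancel in the sum, so for fixed $\theta$ the pair $(y,\eta)$ is a derivative process. Since $dw=\sigma^{-1}(dx-b\,dt)$, it is a function of the observed path.

**THEOREM 3.1.** *Let $d=2$, assume (2.1)–(2.3), and fix $T>0$. The coefficients in (3.1) and numbers $p>1$, $\delta_0>0$ can be chosen with the following property. Let the parameter take the value $\theta_n\in\Theta$ on $[nT,nT+T)$, where $\theta_n$ is nonanticipative and $|\theta_{n+1}-\theta_n|\le\delta_0$. Then*
$$\sup_nE\sup_{nT\le t\le nT+T}\big(|y(t)|^p+|\eta(t)|^p\big)\le K,\tag{3.2}$$
*where $K$ does not depend on the sequence $\{\theta_n\}$. If $\theta$ is held fixed, then, with probability one and in the mean,*
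$$\frac1t\int_0^t\big[c_\theta+\nabla c\cdot y+\eta(c-C)\big]\,ds\to C_\theta(\theta).\tag{3.3}$$

*Remark.* A scalar system is covered by adjoining an independent Ornstein–Uhlenbeck coordinate. The feedback does not depend on the cost or on the direction $f$.

The proof uses one norm for $y$ in a large disk and another near infinity. The next lemma supplies the first norm and allows the two to be compared. Let $B_R=\{|x|<R\}$, and let $h=h^{R,\theta}:\overline B_R\to R^2$ solve
$$Lh=0\ \text{ in }B_R,\qquad h(x)=x\ \text{ on }\partial B_R.$$
It is smooth in $(x,\theta)$ up to the boundary [8], and $|h|\le R$.

**LEMMA 3.1.** *Under the conditions of Theorem 3.1, the following hold uniformly in $\theta\in\Theta$ and $R\ge2$.*

(i) *The Jacobian $h_x$ is invertible on $\overline B_R$.*

(ii) *$|h_x^{-1}|\le KR^4$ on $\partial B_R$.*

(iii) *For each fixed $R'$ and $j$, $\sup_{B_{R'}}|h_x|=O(R^{-j})$ as $R\to\infty$.*

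*Proof.* Suppose that $g=\xi\cdot h$, with $\xi\ne0$, has a critical point $\bar x\in B_R$. By the Hartman–Wintner theorem [12], $g-g(\bar x)$ equals a nonzero homogeneous polynomial plus higher-order terms near $\bar x$. The polynomial is harmonic after a linear change of variables, and here its degree is at least two. So there are four short segments from $\bar x$, in cyclic order, on which $g-g(\bar x)$ has the signs $+,-,+,-$.

By the maximum principle, each component of $\{g>g(\bar x)\}$ in $\overline B_R$ meets the circle. The trace of this set on the circle is a single arc, so the set is connected. The same holds for $\{g<g(\bar x)\}$. Joining the two positive segments gives a Jordan curve through $\bar x$ that separates the two negative ones. This contradiction proves (i) in the interior.

Next fix a boundary point $Rn$, and use the variable $z=R(x-Rn)$. On $|z|\le2$, the rescaled operators $R^{-2}L$ are uniformly elliptic, and their coefficients and the rescaled boundaries are uniformly smooth. The boundary Schauder estimate gives $|h_x(Rn)|\le KR^2$.

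The function $2R^3(R-n\cdot h)$ is a nonnegative solution that equals $|z|^2$ on the circle. On a smooth subdomain of unit size, it dominates the solution whose boundary data are $|z|^2$ times a cutoff supported on the circle near $z=0$. These comparison problems form a precompact family. By Hopf's lemma, the inward $z$-derivative at $0$ is therefore bounded below by a positive constant. Thus $n\cdot h_xn\ge R^{-2}/K$. Since $h_x$ fixes the tangent vector, $\det h_x=n\cdot h_xn$. This gives (ii) and completes (i).

Finally, let $\tau_R$ be the exit time from $B_R$, so that $h(x)=E_xh(x(t\wedge\tau_R))$. For $x\in B_{R'+1}$, (2.4) gives $P_x\{\tau_R\le t\}\le K_m(1+t)R^{-2m}$ for every $m$. The time-$t$ laws from any two such points are exponentially close in variation. Taking $t=R$ shows that the oscillation of $h$ on $B_{R'+1}$ is $O(R^{-j})$ for every $j$. The interior gradient estimate yields (iii). $\square$

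*Proof of Theorem 3.1.* Let $\mathcal A_i$ be the generator of $(x,y^i)$ when the forcing and exchange terms are deleted from (3.1). Inequalities involving $\mathcal A_i$ are for $y\ne0$ and are uniform in $\theta$.

*Part 1. The outer norm.* Since $b_x$, $\sigma$, and $\sigma_x$ are bounded,
$$\mathcal A_0(W_m|y|)\le W_m|y|\,\big[LW_m/W_m+K+K|\nabla W_m|/W_m\big],$$
where $K$ does not depend on $m$. By (2.4), we can fix $m$ and then $R_1$ so that the bracket is at most $-1$ for $|x|\ge R_1$. Put $F_0(x,y)=\beta W_m(x)|y|$, where $\beta>0$ will be chosen below. Then
$$\mathcal A_0F_0\le-F_0\qquad\text{for }|x|\ge R_1.\tag{3.4}$$

*Part 2. The feedback and the inner norm.* Put $S=h_x\sigma$. By (2.6) and $Lh=0$, the vector $h_xy$ has no drift under $\mathcal A_1$ in $B_R$, whatever $\omega$ and $\eta$ are. Its diffusion matrix is
$$D_yS+S(\omega J+\tfrac12\eta I).\tag{3.5}$$
Let $n=Jh_xy/|h_xy|$ and $\nu=S^\top n$. By Lemma 3.1(i), these are well defined and $\nu\ne0$. Set
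$$\eta^*=-\frac{2\,n^\top(D_yS)\nu}{|\nu|^2},\qquad\omega^*=-\frac{n^\top(D_yS)J^\top\nu}{|\nu|^2},\tag{3.6}$$
with the value zero at $y=0$. These functions are smooth for $y\ne0$ and homogeneous of degree one, hence Lipschitz in $y$.

With the values (3.6), the product of $n^\top$ and (3.5) annihilates both $\nu$ and $J^\top\nu$, so it is zero. The noise in $h_xy$ is then parallel to $h_xy$. Consequently $\mathcal A_1|h_xy|=0$.

Let $\psi=2-\exp[\ell(x_1-R)]$, so that $1\le\psi\le2$ on $\overline B_R$. Wherever (3.6) is used,
$$\mathcal A_1(\psi|h_xy|)\le|h_xy|\,(L\psi+K_R|\nabla\psi|)\le-k_1\psi|h_xy|\tag{3.7}$$
for some $k_1\in(0,1]$. The last inequality holds by (2.2) if $\ell$ is large enough, depending on $R$.

*Part 3. Matching the norms.* By Lemma 3.1(ii), we can take $\beta$ to be a small constant times $R^{-4-2m}$ and have $|h_xy|\ge3F_0$ on $\partial B_R$. By Lemma 3.1(iii), we can then fix $R>R_1+2$ so large that $F_0\ge4|h_xy|$ on $B_{R_1+1}$. By continuity, there are radii $R_1+1<R_2<R_3<R$ such that $|h_xy|\ge2F_0$ for $R_2\le|x|\le R$.

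Choose smooth cutoffs with values in $[0,1]$ as follows:

- $\chi_0$ equals one on $B_{R_1}$ and vanishes outside $B_{R_1+1}$;
- $\chi_1$ vanishes on $B_{R_2}$ and equals one outside $B_{R_3}$;
- $\chi$ equals one on $B_{R_3}$ and has compact support in $B_R$.

Use $(\omega,\eta)=\chi\,(\omega^*,\eta^*)$ in (3.1), and define the norm $F_1$ by
$$F_1^2=\chi\psi^2|h_xy|^2+4(1-\chi)F_0^2.$$
Then
$$F_1\le\tfrac12F_0\ \text{ where }\chi_0>0,\qquad F_0\le\tfrac12F_1\ \text{ where }\chi_1>0.\tag{3.8}$$
Outside $B_R$ we have $F_1=2F_0$ and $\mathcal A_1=\mathcal A_0$. By homogeneity and compactness, there is $K_1$ such that $\mathcal A_iF_i\le K_1F_i$ everywhere and the diffusion coefficient of $F_i$ has norm at most $K_1F_i$. With (3.4) and (3.7), this gives
$$\mathcal A_iF_i\le\big[-k_1+(K_1+1)\chi_i\big]F_i.\tag{3.9}$$

*Part 4. The moment bound.* Take $\lambda=2(K_1+1)$ and define $F=F_0(x,y^0)+F_1(x,y^1)$. The derivative of a norm in a direction $v$ is at most the norm of $v$. By this and (3.8), the exchange terms contribute at most
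$$-\tfrac12\lambda\big[\chi_0F_0(x,y^0)+\chi_1F_1(x,y^1)\big]$$
to the drift of $F$. The forcing contributes at most $KW_m$. By (3.9), between updates the drift of $F$ is at most $-k_1F+KW_m$. Its diffusion coefficient has norm at most $K_1F$.

The points $y^i=0$ cause no difficulty. Apply Itô's formula to $(F_i^2+s^2)^{1/2}$ and let $s\to0$. The extra second-order term is at most $K_1^2s/2$, and the drift vanishes where $y^i=0$.

Choose $p_0\in(1,2]$ with $(p_0-1)K_1^2\le k_1/2$. By Itô's formula and Young's inequality, the drift of $(1+F)^{p_0}$ is at most
$$-\tfrac12k_1(1+F)^{p_0}+KW_m^{p_0}.\tag{3.10}$$
An update of $\theta$ multiplies $F$ by at most $1+K_2\delta_0$, since $h_x$ is invertible and smooth in $\theta$. Choose $\delta_0$ so that
$$(1+K_2\delta_0)^{p_0}e^{-k_1T/2}<1.$$
The moments of $x$ are bounded, so $E(1+F(nT))^{p_0}$ is bounded in $n$. Optional stopping and (3.10) now give
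$$P\Big\{\sup_{nT\le t\le nT+T}(1+F(t))^{p_0}\ge s\Big\}\le K/s.$$
Since $|y|+|\eta|\le KF$, (3.2) holds for each $p\in(1,p_0)$.

*Part 5. Consistency.* Fix $p_1\in(1,p)$. By (3.2) and Hölder's inequality, the suprema of $|A|$ over the successive intervals are bounded in $L^{p_1}$. By (2.7), the same holds for the oscillations of the local martingale there, which is therefore a martingale. After division by $t$, both terms tend to zero with probability one and in the mean. This follows from the Borel–Cantelli lemma and the law of large numbers for $L^{p_1}$-bounded martingale differences. Hence (3.3) holds. $\square$

## 4. The SA algorithm

Run one copy of (3.1) for each component of $\theta$, always at the current parameter value and without resetting. The estimator contains the unknown $C(\theta)$, which we replace by a running estimate $\hat C_n$, with $\hat C_0=0$. For $0<\epsilon<1$, define $Y_n$ componentwise by
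$$Y_n=-\frac1T\int_{nT}^{nT+T}\big[c_\theta+\nabla c\cdot y+\eta(c-\hat C_n)\big]\,dt.$$
Let $\bar Y_n=Y_n/\max\{1,\epsilon|Y_n|/\delta_0\}$, and let $\Pi$ be the projection onto $\Theta$. The algorithm is
$$\theta_{n+1}=\Pi(\theta_n+\epsilon\bar Y_n),\qquad\hat C_{n+1}=\hat C_n+\sqrt\epsilon\,\Big[\frac1T\int_{nT}^{nT+T}c\,dt-\hat C_n\Big].\tag{4.1}$$
Define $\theta^\epsilon(t)=\theta_n$ on $[n\epsilon,n\epsilon+\epsilon)$. Let $\mathcal N(\theta)$ be the outer normal cone of $\Theta$ at $\theta$.

**THEOREM 4.1.** *Let $d=2$, assume (2.1)–(2.3), and use the feedback and the $\delta_0$ of Theorem 3.1. Then $\{Y_n\}$ is uniformly integrable over all $n$ and $\epsilon$. For any integers $q_\epsilon\ge0$, the processes $\theta^\epsilon(\epsilon q_\epsilon+\cdot)$ are tight as $\epsilon\to0$, and each weak limit satisfies*
$$\dot\theta\in-\nabla C(\theta)-\mathcal N(\theta).\tag{4.2}$$

*Proof. Part 1. Moments.* The steps are at most $\delta_0$, so (3.2) applies. Also $|\hat C_n|\le\sup|c|$. Hence $Y_n$ is bounded in $L^p$. Uniformly in $n$, it follows that
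$$E|Y_n-\bar Y_n|\to0,\qquad E|\theta_{n+1}-\theta_n|^j\le K_j\epsilon\quad(j\ge1).\tag{4.3}$$

*Part 2. The running estimate.* Put $e_n=\hat C_n-C(\theta_n)$. Then
$$e_{n+1}=(1-\sqrt\epsilon)e_n+\frac{\sqrt\epsilon}T\int_{nT}^{nT+T}[c-C(\theta_n)]\,dt+C(\theta_n)-C(\theta_{n+1}).$$
By (2.5), the integral equals $u(\theta_n,x(nT))-u(\theta_n,x(nT+T))$ plus a martingale difference with bounded variance.

Solve the recursion and sum the $u$-terms by parts. By (4.3), they contribute $O(\sqrt\epsilon)$ in the mean, as do the increments of $C$. The martingale terms contribute $O(\epsilon^{1/4})$. Thus
$$E|e_n|\le K(1-\sqrt\epsilon)^n+K\epsilon^{1/4}.\tag{4.4}$$

*Part 3. Averaging.* Write $\xi_n=(x(nT),y(nT))$. By (2.7), each component satisfies
$$T\,[Y_n+C_\theta(\theta_n)]=A(\theta_n,\xi_{n+1})-A(\theta_n,\xi_n)+\Delta M_n+e_n\int_{nT}^{nT+T}\eta\,dt,$$
where the martingale differences $\Delta M_n$ are bounded in $L^{p_1}$. Multiply by $\epsilon$ and sum over any $[t/\epsilon]$ consecutive indices.

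The $A$-terms telescope, apart from the differences $A(\theta_n,\xi_{n+1})-A(\theta_{n+1},\xi_{n+1})$. These tend to zero in the mean, uniformly in $n$, by (3.2), (4.3), and Hölder's inequality. The martingale sum is $O(\epsilon^{1-1/p_1})$ in $L^{p_1}$. The last sum tends to zero in the mean by (3.2), (4.4), Hölder's inequality, and the boundedness of $e_n$. Therefore
$$\sup_qE\Big|\,\epsilon\sum_{n=q}^{q+[t/\epsilon]-1}\big[\bar Y_n+\nabla C(\theta_n)\big]\Big|\to0.\tag{4.5}$$

*Part 4. The limit.* As in [15, §5], write $\theta_{n+1}=\theta_n+\epsilon\bar Y_n+\epsilon z_n$. Then $|z_n|\le|Y_n|$, and $z_n\cdot(\theta'-\theta_{n+1})\ge0$ for all $\theta'\in\Theta$. By the $L^p$ bound, the shifted interpolations of $\theta_n$ and of $\epsilon\sum z_n$ are tight, with absolutely continuous limits. By (4.5), each limit satisfies $\dot\theta=-\nabla C(\theta)+z$.

The variations of the interpolated sums are bounded in probability. So the inequality for $z_n$ passes to the limit and gives $\int_s^tz\cdot(\theta'-\theta)\,dv\ge0$ for all $s<t$ and $\theta'\in\Theta$. This is (4.2). $\square$

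## 5. Systems with no stable derivative process

In this section $\sigma=I$ and the parameter is fixed. The direction $f$ is any bounded smooth vector field, so one may think of adding $\theta f$ to the drift and differentiating at $\theta=0$. The initial value $y(0)$ is arbitrary.

**THEOREM 5.1.** *Let $\sigma=I$, and let $b$ satisfy (2.1) and (2.3). Consider either of the cases*

(I) *$d\ge3$;*

(II) *$d=2$, where only derivative processes with $\eta\equiv0$ are admitted.*

*Let a ball and numbers $\gamma,\epsilon_0>0$ be given. Then there are a smooth function $V$ supported in the ball, with $|V|\le\epsilon_0$, and a linear space $\mathcal E$ of vector fields, of dimension at most $(d+1)(d+2)/2$, with the following property. For the system with drift $b+\nabla V$, every integrable derivative process in any direction $f\notin\mathcal E$ satisfies*
$$\liminf_{t\to\infty}e^{-\gamma t}E|y(t)|>0.$$

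*Remark.* Take $b=-x$. The invariant density is then changed by a factor between $e^{-4\epsilon_0}$ and $e^{4\epsilon_0}$. The proof shows that the elements of $\mathcal E$ are polynomials outside the ball. So the conclusion holds, for example, for every nonzero $f$ with compact support outside the ball.

**THEOREM 5.2.** *For each $p>1$ there is a smooth planar gradient system, with $\sigma=I$ and with drift $-x$ for $|x|\ge3$, that has the following property. If $f$ does not vanish identically on $B_{1/2}$, then every $L^p$-integrable derivative process in the direction $f$ satisfies $E|y(t)|^p\to\infty$.*

### 5.1. Test processes

For a system with drift $b$, call $\alpha$ a *test process* if
$$d\alpha=-b_x^\top\alpha\,dt+Z\,dw,\qquad Z=Z^\top,\qquad\operatorname{tr}Z=-2\,b\cdot\alpha.\tag{5.1}$$
In case (II) the trace condition is dropped. An example is $\alpha=\nabla g(x)$ with $Lg=0$.

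By (1.3) and the symmetry of $Z$, the drift of $\alpha\cdot y$ is $\alpha\cdot f+\eta(b\cdot\alpha+\frac12\operatorname{tr}Z)$. Hence
$$\alpha(t)\cdot y(t)-\int_0^t\alpha\cdot f\,ds\tag{5.2}$$
is a local martingale for every admitted derivative process. The next lemma shows that decaying test processes force $y$ to grow, unless $f$ merely comes from a change of coordinates and clock.

**LEMMA 5.1.** *Let $1\le p<\infty$ have conjugate exponent $p'$, and let $B$ be an open ball. For each initial state $x\in B$ and each $i\le d$, suppose that there is a test process $\alpha^{x,i}$ starting at the $i$th coordinate vector, which is a measurable nonanticipative function of $(x,w)$. Suppose that*
$$\sup_{x,i}E\int_0^\infty|\alpha^{x,i}|\,ds<\infty,\qquad\rho(t):=\sup_{x,i}\Big\|\sup_{s\ge t}|\alpha^{x,i}(s)|\Big\|_{p'}<\infty\quad(t\ge0).$$
*Suppose that an admitted $L^p$-integrable derivative process satisfies $\liminf_t\rho(t-n)\|y(t)\|_p=0$ for every $n$. Then there is a smooth vector field $v$ on $B$ such that $y(t)=v(x(t))$ whenever $t>0$ and $x(t)\in B$. On $B$,*
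$$v_x+v_x^\top=\bar\eta I,\qquad f=Lv-b_xv-\bar\eta b,\qquad\text{where }\bar\eta=\tfrac2d\operatorname{div}v.\tag{5.3}$$
*If $\eta\equiv0$, then $\bar\eta=0$.*

*Proof.* Define the bounded Borel function $\bar v$ on $B$ by
$$\bar v_i(x)=-E_x\int_0^\infty\alpha^{x,i}\cdot f\,ds.$$
Let $\tau\le n$ be a stopping time, and start the test process at $\tau$ on the event $\{x(\tau)\in B\}$. By Hölder's inequality, the local martingale (5.2) is dominated on bounded intervals. So, on that event and for $t>n$,
$$y_i(\tau)=E\Big[\alpha(t-\tau)\cdot y(t)-\int_\tau^t\alpha(s-\tau)\cdot f(x(s))\,ds\ \Big|\ \mathcal F_\tau\Big].$$
The first term has $L^1$ norm at most $\rho(t-n)\|y(t)\|_p$. Hence $y(\tau)=\bar v(x(\tau))$ on $\{x(\tau)\in B\}$. By truncation, this holds for every finite stopping time. By path continuity, $y$ is bounded while $x\in B$.

Each point of $B$ has a neighborhood with a solution of $Lh=0$ whose Jacobian is invertible. To get one, solve with boundary values $x$ on a sufficiently small ball, and use the rescaled Schauder estimate. Let $B'$ be a smaller ball, and let $\tau$ be the first exit time from $B'$ after a fixed $t>0$. Apply (2.6) to $h$ on $[t,\tau]$. On $\{x(t)\in B'\}$ this gives $h_xy(t)=g(x(t))$, where
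$$g(x)=E_x\Big[(h_x\bar v)(x(\tau_{B'}))-\int_0^{\tau_{B'}}h_xf\,ds\Big].$$
The function $g$ solves $Lg=h_xf$ in $B'$, so $v=h_x^{-1}g$ is smooth there. These local definitions agree, because $x(t)$ has a positive density. By continuity, $y(t)=v(x(t))$ for all $t>0$ with $x(t)\in B$.

Now compare Itô's formula for $v(x(t))$ with (1.3). At almost all such times,
$$v_x=\Omega+\tfrac12\eta I,\qquad Lv=b_xv+f+\eta b.$$
The path visits every open subset of $B$ with positive probability, and (5.3) follows. $\square$

### 5.2. A rapidly oscillating potential

Let $k$ range over the $d$ coordinate vectors and the vector $(1,\dots,1)$. Define
$$\Psi(s)=\sum_k\cos(k\cdot s),\qquad\Phi=\tfrac12\Delta\Psi.$$
For a smooth $\zeta$ with compact support and $\delta>0$, set
$$V(x)=\delta\,\zeta(x)\Phi(x/\delta),\qquad\tilde b=b+\nabla V.$$
Below, $L$ is the generator for the drift $b$, and test processes are those for $\tilde b$. Derivatives of $\Phi$ and $\Psi$ are taken in $s$ and evaluated at $s=x/\delta$. A subscript $e$ denotes the derivative along a unit vector $e$, and $\langle\cdot\rangle$ denotes the average over a period in $s$. Put
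$$M(x,s,e)=\zeta\,\nabla^2\Psi_e=\zeta(x)\sum_k(k\cdot e)\sin(k\cdot s)\,kk^\top.\tag{5.4}$$

We will use feedbacks $Z(x,\alpha)$ that are smooth for $\alpha\ne0$ and positively homogeneous of degree one. Then (5.1) has a unique strong solution, which never vanishes if $\alpha(0)\ne0$. By homogeneity, it suffices to compute at $\alpha=e$. The symbol $O(\delta)$ denotes terms that are uniformly of that order and vanish outside the support of $\zeta$.

**LEMMA 5.2.** *Let $U(x)$, a symmetric matrix $H(x,s,e)$, and a scalar $Q(x,s,e)$ be smooth. Let $H$ and $Q$ be $2\pi$-periodic in $s$, and independent of $s$ outside the support of $\zeta$. For small $\delta$ there is a smooth function $G(x,\alpha)$, $\alpha\ne0$, such that $G-\log|\alpha|$ is homogeneous of degree zero in $\alpha$ and*
$$G=\log|\alpha|-U(x)+O(\delta),\qquad\nabla_\alpha G(x,e)=e+O(\delta).$$
*It has the following property. If $d\alpha=-\tilde b_x^\top\alpha\,dt+Z\,dw$ with $Z(x,e)=H-M+O(\delta)$, then the diffusion coefficient of $G(x(t),\alpha(t))$ is $He-\nabla U+O(\delta)$, and*
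$$(\text{drift of }G)+Q=-LU-e\cdot b_xe+\big\langle\tfrac12|H|^2-|He|^2+H:M+Q\big\rangle+O(\delta).\tag{5.5}$$

*Proof.* We have $\tilde b=b+\zeta\nabla\Phi+O(\delta)$ and
$$\tilde b_x=\delta^{-1}\zeta\nabla^2\Phi+b_x+\nabla\zeta\,\nabla\Phi^\top+\nabla\Phi\,\nabla\zeta^\top+O(\delta).$$
Apply Itô's formula to $\xi=(I+\delta\zeta\nabla^2\Psi)\alpha$ at $\alpha=e$. The diffusion matrix is $Z+M+O(\delta)=H+O(\delta)$. The drift terms of order $1/\delta$ cancel, because $\frac12\Delta\Psi=\Phi$. The component of the remaining drift along $e$ is
$$-e\cdot b_xe+M:Z-\zeta^2\nabla\Psi_e\cdot\nabla\Phi_e+\zeta^2\nabla\Phi\cdot\nabla\Psi_{ee}+\big[(\nabla\zeta+\zeta b)\cdot\nabla\Psi_{ee}-2\zeta_e\Phi_e\big]+O(\delta).$$
The bracket has average zero. By integration by parts, each of the two terms containing $\zeta^2$, taken with its sign, has average $\frac12\langle|M|^2\rangle$. Together they cancel the average of $-|M|^2$ in $M:Z=H:M-|M|^2+O(\delta)$.

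Passing to $\log|\xi|$ adds the Itô term $\frac12|H|^2-|He|^2+O(\delta)$. The drift of $U$ is $LU+\zeta\nabla\Phi\cdot\nabla U+O(\delta)$, and its middle term has average zero. So the drift of $\log|\xi|-U$, plus $Q$, equals $\Gamma(x,x/\delta,e)+O(\delta)$. Here $\Gamma$ is smooth and periodic in $s$, and $\langle\Gamma\rangle$ is the main term on the right of (5.5).

Let $G_2(x,s,e)$ be the periodic solution with mean zero of $\frac12\Delta_sG_2=\langle\Gamma\rangle-\Gamma$. It vanishes outside the support of $\zeta$. Define
$$G=\log|\xi|-U(x)+\delta^2G_2(x,x/\delta,\alpha/|\alpha|).$$
The drift of $\alpha$ is $O(1/\delta)$ on that support. So the last term has drift $\frac12\Delta_sG_2+O(\delta)$ and diffusion coefficient $O(\delta)$. This proves the lemma. $\square$

Since $\operatorname{tr}M=2\zeta\Phi_e$, the choice $\operatorname{tr}H=-2b\cdot e$ gives the trace condition in (5.1), for the drift $\tilde b$, to within $O(\delta)$.

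### 5.3. Proof of Theorem 5.1

*Part 1. The gain from the oscillation.* In case (I), let $\mathcal S(e)$ be the space of traceless symmetric matrices that annihilate $e$. In case (II), omit the trace requirement. Let $M^{\mathcal S}$ be the orthogonal projection of $M$ onto $\mathcal S(e)$, and put $k^\perp=k-(k\cdot e)e$. By (5.4),
$$\langle|M^{\mathcal S}|^2\rangle=\tfrac12c_d\,\zeta^2\sum_k(k\cdot e)^2|k^\perp|^4,$$
where $c_d=(d-2)/(d-1)$ in case (I) and $c_d=1$ in case (II). For each $e$, some $k$ is neither parallel nor orthogonal to $e$. Hence
$$\tfrac12\langle|M^{\mathcal S}|^2\rangle\ge\kappa\zeta^2\tag{5.6}$$
for a constant $\kappa>0$ that depends only on $d$.

*Part 2. Spreading the gain over the state space.* For a smooth $U$, define
$$H_0=\nabla U\,e^\top+e\,\nabla U^\top-U_e\,ee^\top-\frac{2b\cdot e+U_e}{d-1}\,(I-ee^\top).\tag{5.7}$$
The last term is omitted in case (II). Then $H_0e=\nabla U$. In case (I), $\operatorname{tr}H_0=-2b\cdot e$, and the Cauchy–Schwarz inequality gives
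$$\tfrac12|H_0|^2-|H_0e|^2=\frac12\Big[\frac{(2b\cdot e+U_e)^2}{d-1}-U_e^2\Big]\le\frac{2(b\cdot e)^2}{d-2}.$$
In case (II), the left side equals $-U_e^2/2$. In both cases,
$$-e\cdot b_xe+\tfrac12|H_0|^2-|H_0e|^2\le K_3(1+|x|^2),\tag{5.8}$$
where $K_3$ depends on neither $U$ nor $\zeta$.

Put $g=\kappa\zeta^2-K_3(1+|x|^2)$, and let $\mu$ be the invariant measure for $L$. Choose $\zeta$, supported in the given ball, so that $\mu(g)=2\gamma$. Let $U$ be the solution of $LU=2\gamma-g$ given by (2.5).

Outside the ball, $LU>0$. Apply Dynkin's formula up to the hitting time of the ball, using the polynomial growth of $U$ and the moment bounds for $x$. This shows that $U$ is bounded above by its maximum on the closed ball.

*Part 3. Decaying test processes.* Apply Lemma 5.2 with $H=H_0-M^{\mathcal S}$ and $Q=0$. Since $M$ and $M^{\mathcal S}$ have average zero and $He=H_0e$,
$$\big\langle\tfrac12|H|^2-|He|^2+H:M\big\rangle=\tfrac12|H_0|^2-|H_0e|^2-\tfrac12\langle|M^{\mathcal S}|^2\rangle.$$
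By (5.5), (5.6), and (5.8), the drift of $G$ is at most $-LU-g+O(\delta)=-2\gamma+O(\delta)$.

For $Z=H-M$, the diffusion coefficient $\nabla_xG+Z\nabla_\alpha G$ is $O(\delta)$. In case (I), so is the error in the trace condition. The map $Z\mapsto(Zn,\operatorname{tr}Z)$ takes the symmetric matrices onto $R^d\times R$. For $n$ near the unit sphere, it has a right inverse that is smooth in $n$ and uniformly bounded.

Use this with $n=\nabla_\alpha G$. A smooth $O(\delta)$ correction of $Z$ then makes the diffusion coefficient of $G$ exactly zero and makes $\alpha$ an exact test process. The drift estimate still holds.

Fix $\delta$ so small that $|V|\le\epsilon_0$ and the drift of $G$ is at most $-\gamma$. Then, with probability one,
$$|\alpha(t)|\le K\exp\big[\sup U-U(x(0))-\gamma t\big]\,|\alpha(0)|.$$

*Part 4. Conclusion.* Suppose that an admitted integrable derivative process has $\liminf e^{-\gamma t}E|y(t)|=0$. Lemma 5.1 applies with $p=1$ on every ball, for the drift $\tilde b$. So (5.3) holds on $R^d$ for a single smooth $v$.

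For $d\ge3$, the solutions of the first equation in (5.3) are the conformal Killing fields. By Liouville's theorem, they are polynomials of degree at most two and form a space of dimension $(d+1)(d+2)/2$. In case (II), $\bar\eta=0$, so $v$ lies in the three-dimensional space of infinitesimal rigid motions. Let $\mathcal E$ be the image of the relevant space under the linear map in the second equation of (5.3). Then $f\in\mathcal E$. $\square$

### 5.4. Proof of Theorem 5.2

Fix $q>q_1>\max\{p',2\}$. Let $b=-\vartheta(|x|)x$, where $\vartheta\ge0$ is smooth, vanishes on $[0,2]$, and equals one on $[3,\infty)$. The function $\zeta$ will be supported in $\{1/2<|x|<1\}$. The test process runs in cycles. Each cycle has an inner phase, which lasts until $|x|=2$, and then an outer phase, which lasts until $|x|=1$.

*Part 1. The outer phase.* Let $\tau$ be the hitting time of the unit circle, and put $h(x)=E_xx(\tau)$ for $|x|\ge1$. This function is bounded, solves $Lh=0$, and does not depend on $\zeta$ or $\delta$. The skew-product representation gives
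$$h(x)=\varphi(|x|)\frac x{|x|},\qquad\varphi(|x|)=E_x\exp\Big(-\frac12\int_0^\tau|x(t)|^{-2}\,dt\Big).$$
Thus $\varphi$ is positive and decreasing. At a point $s>1$ with $\varphi'(s)=0$, its radial equation would give $\varphi''(s)=\varphi(s)/s^2>0$, contradicting monotonicity. So $h_x$ is invertible on $|x|=2$.

In an outer phase use $\alpha=h_x^\top\xi$, where the constant vector $\xi$ is chosen to keep $\alpha$ continuous. Over the phase, $|\alpha|$ is multiplied by at most a constant $\Lambda$ that does not depend on $\zeta$ or $\delta$.

*Part 2. The inner phase.* Let $U$ solve
$$\tfrac12\Delta U=1-\frac{\zeta^2}{4q}\ \text{ in }B_2,\qquad U=0\ \text{ on }\partial B_2,$$
and extend it smoothly. The Green's function is positive, so we can choose $\zeta$ so large that $U\ge\log(2\Lambda)$ on the unit circle.

Let $M^0$ be the traceless part of $M$. By (5.4), $\langle|M^0|^2\rangle\ge\zeta^2/4$. With $H_0$ from (5.7), including its last term, apply Lemma 5.2 to
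$$H=H_0-\frac2qM^0,\qquad Q=\frac q2|He-\nabla U|^2=\frac1q|M^0|^2.$$
Correct $Z=H-M$ by an $O(\delta)$ multiple of $I$, so that the trace condition is exact. On $B_2$ we have $b=0$. So $H$ is a traceless symmetric $2\times2$ matrix, and $\frac12|H|^2=|He|^2$. By (5.5),
$$(\text{drift of }G)+\frac q2\,|\text{diffusion coefficient of }G|^2=-\tfrac12\Delta U-\frac1q\langle|M^0|^2\rangle+O(\delta)\le-1+O(\delta).$$
Fix a small $\delta$. Then $e^{qG}$ is a nonnegative supermartingale during the inner phase. On the two circles, $G=\log|\alpha|-U$ exactly. Hence an inner phase that starts on the unit circle multiplies $\|\alpha\|_q$ by at most $1/(2\Lambda)$.

*Part 3. Conclusion.* Start at any $x\in B_{1/2}$ with $|\alpha(0)|=1$. The first cycle multiplies $\|\alpha\|_q$ by at most a constant, and each later cycle by at most $1/2$.

Let $\alpha_n^*$ be the supremum of $|\alpha|$ over the $n$th cycle. In the inner phase, it is controlled by the maximal inequality for $e^{qG}$. In the outer phase, $h_x$ grows at most polynomially, by the interior estimates, and $\sup|x|$ has all moments, by (2.4). Therefore
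$$\|\alpha_n^*\|_{q_1}\le K2^{-n}.$$
The cycle lengths have uniformly bounded second moments, by (2.2) and (2.4). The Cauchy–Schwarz inequality then gives $E\int_0^\infty|\alpha|\,dt\le K$.

The probability that the first $n$ cycles last beyond time $t$ is at most $Kn/t$. Since $q_1>p'$, Hölder's inequality gives
$$\rho(t)\le K2^{-n}+K\min\{1,n/t\}^{1/p'-1/q_1}.$$
So $\rho$ is finite and tends to zero.

Suppose that $\liminf E|y(t)|^p<\infty$. Then Lemma 5.1 gives (5.3) on $B_{1/2}$, where $\tilde b=0$. The first equation in (5.3) is the Cauchy–Riemann system, so $v$ is harmonic. The second then gives $f=\frac12\Delta v=0$ on $B_{1/2}$, contrary to the hypothesis. $\square$
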